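# A Short Convergence Proof for Optimization Under Monotonic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem for the branch and bound method of Tuy and Luc, under its original assumptions: a compact domain, a continuous positive mapping, and a lower semi-continuous increasing constraint function. The proof counts the stored boxes whose volume exceeds one suitably chosen number. It needs no branching tree, no infinite nested sequence of boxes and no separation of the iterates. The same count shows that, in an infinite run, every accumulation point is optimal.

**Key words:** Monotonic constraint; Polyblock outer approximation; Branch and bound; Convergence

## 1. Introduction

Polyblock approximation has become a standard way of exploiting monotonicity in global optimization (see [4, 5] and, for a forerunner with multiplicative constraints, [1]). In this paper we consider the polyblock algorithm of Tuy and Luc [7] for the problem

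$$\max\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\}. \tag{Q}$$

Here $D\subset R^n$ is nonempty, compact and convex, and $g:D\to R^m_{++}$ has continuous convex components. The function $\varphi:R^m_+\to R$ is lower semi-continuous and increasing ($y\le y'$ implies $\varphi(y)\le\varphi(y')$), with $\varphi(0)<1$.

Each iteration selects a vertex $y^k$ from a finite list, scales it to a point $z^k=\mu_ky^k$ with $\varphi(z^k)\le1$, and replaces it by $m$ smaller vertices. Theorem 1 of [7] states that, in an infinite run, both $\{y^k\}$ and $\{z^k\}$ have a subsequence converging to an optimal solution. The difficulty is to show that $\mu_k$ comes arbitrarily close to 1. We know of three earlier arguments for this step.

Tuy and Luc arrange the vertices in a tree. Supposing $\mu_k$ to stay away from 1, they bound the number of times each coordinate can decrease along a path, and add these bounds to limit the depth of the tree.

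Qian, Zhang and Huang [2, Theorem 2], for an algorithm with the same branching rule, take an infinite line of descendants, whose existence is an instance of König's lemma. The vertices on this line decrease and hence converge. Their successive differences tend to zero, and a lower bound on the coordinates gives $\mu_k\to1$ along the line.

The third argument packs disjoint boxes into a bounded set (see [6] and, for a recent version, Rashwan [3, Theorem 1]). It concerns a different algorithm, which splits *every* vertex lying strictly above $z^k$. When only $y^k$ is split, as in [7], the exclusion property on which it rests can fail (Section 6).

The proof given below does not relate a vertex to its ancestors or estimate distances between vertices. It uses one identity: each new box has $\mu_k$ times the volume of the box it replaces. If $\mu_k$ stayed away from 1, boxes above a certain volume would be deleted infinitely often but created only finitely often. The remaining parts of the proof, namely the validity of the bounds and the passage to the limit, use the standard ideas found in [7]. They are proved here in full, so that no earlier result is assumed.

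Section 2 recalls the reformulation of (Q), and Section 3 gives two properties of the branching rule. Section 4 contains the algorithm and the proof. Section 5 strengthens the conclusion, and Section 6 presents the example just mentioned.

## 2. Preliminary Transformations

Vector inequalities, strict or not, are understood componentwise. Fix vectors $a,b$ and a number $M>0$ such that

$$0<a\le g(x)\le b,\qquad -M<\langle c,x\rangle\qquad\forall x\in D.$$

As in [7], put $C=g(D)+R^m_+$, $G=\{y\in R^m_+\mid\varphi(y)\le1\}$ and

$$\theta(y)=\begin{cases}\max\{\langle c,x\rangle\mid x\in D,\ g(x)\le y\}&\text{if } y\in C,\\ -M&\text{if } y\notin C.\end{cases}$$

The maximum is attained by compactness. The function $\theta$ is increasing, since enlarging $y$ relaxes the constraint on $x$. By the assumptions on $\varphi$, the set $G$ is closed, contains $0$, and is *normal*: $0\le y'\le y\in G$ implies $y'\in G$. The algorithm works on the problem

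$$\max\{\theta(y)\mid y\in C\cap G\}. \tag{MQ}$$

If $x\in D$ and $g(x)\le y\in G$, then $x$ is feasible for (Q), by normality. In particular,

$$y\in C\cap G\ \Rightarrow\ \theta(y)=\langle c,x\rangle\ \text{ for some $x$ feasible for (Q)}. \tag{1}$$

## 3. Basic Properties

Assume $b\notin G$, since otherwise the algorithm stops at once. For $y\ge a$ let

$$\mu(y)=\max\{\alpha\ge0\mid \alpha y\in G\}.$$

This maximum exists because $G$ is closed, $0\in G$, and $\alpha y\ge b$ for large $\alpha$. The *$i$th successor* of $y$ is obtained by multiplying the $i$th coordinate of $y$ by $\mu(y)$. Denote by $v(y)=y_1\cdots y_m$ the volume of the box $[0,y]$.

**PROPOSITION 1.** *Let $y\ge a$.*

(i) *Every successor $y'$ of $y$ satisfies $v(y')=\mu(y)v(y)$.*

(ii) *If $u\in G$ and $u\le y$, then $u\le y'$ for some successor $y'$ of $y$.*

*Proof.* Part (i) is immediate. For (ii), choose $i$ minimizing $u_i/y_i$ and call the minimum $\alpha$. Then $\alpha y\le u$, so $\alpha y\in G$ and $\alpha\le\mu(y)$. Hence $u_i\le\mu(y)y_i$, and the $i$th successor has the required property. □

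A finite set $T\subset R^m_+$ of *vertices* determines the *polyblock* $\bigcup_{y\in T}[0,y]$. A vertex is *proper* if it is maximal in $T$ for the order $\le$. As $T$ is finite, every vertex lies below a proper one.

## 4. Solution Method

The following is the algorithm of [7, Section 4], with its steps regrouped. It uses a tolerance $\varepsilon\ge0$, and $\gamma_k$ denotes the current best value. Ties may be broken arbitrarily.

**ALGORITHM**

*Initialization.* Stop if $\varphi(a)>1$ or $\varphi(b)\le1$. Otherwise set $V_1=\{b\}$, $\gamma_0=-M$, $k=1$.

*Step 1.* Select $y^k\in\operatorname{argmax}\{\theta(y)\mid y\in V_k\}$ and put

$$\mu_k=\mu(y^k),\qquad z^k=\mu_ky^k,\qquad \gamma_k=\max\{\gamma_{k-1},\theta(z^k)\}.$$

Stop if $\theta(y^k)-\gamma_k\le\varepsilon$.

*Step 2.* Form $T_{k+1}$ from $V_k$ by replacing $y^k$ with its $m$ successors.

*Step 3.* Let $V_{k+1}$ consist of the proper vertices $y$ of $T_{k+1}$ with $\theta(y)>\gamma_k$. Stop if $V_{k+1}=\emptyset$. Otherwise increase $k$ by 1 and go to Step 1.

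Since $b\in C$ and Step 3 keeps only vertices with $\theta(y)>-M$, we have $V_k\subset C$. Thus $y^k\ge a$ and $\mu_k$ is defined. If $\mu_k\ge1$, then $\gamma_k\ge\theta(z^k)\ge\theta(y^k)$ and the Algorithm stops. In an infinite run, therefore, successors lie below the vertex they replace, and

$$\mu_k<1,\qquad a\le y^k\le b,\qquad \theta(y^k)>\gamma_k\qquad\forall k. \tag{2}$$

**PROPOSITION 2.** *In an infinite run, $\langle c,x\rangle\le\theta(y^k)$ for every $k$ and every $x$ feasible for* (Q).

*Proof.* By (2) we may assume $\langle c,x\rangle>\gamma_k$. We show that each of $V_1,\dots,V_k$ has a vertex above $g(x)$. This holds for $V_1=\{b\}$. If it holds for $V_j$, $j<k$, then by Proposition 1(ii) the set $T_{j+1}$ has a vertex $y\ge g(x)$, which can be taken proper. As $\theta(y)\ge\langle c,x\rangle>\gamma_k\ge\gamma_j$, it belongs to $V_{j+1}$. So some $y\in V_k$ satisfies $y\ge g(x)$, and $\theta(y^k)\ge\theta(y)\ge\langle c,x\rangle$. □

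**THEOREM 1.** *Under the assumptions of Section 1, suppose that the Algorithm does not terminate. Then $\{y^k\}$ and $\{z^k\}$ have subsequences converging to a common optimal solution of* (MQ).

*Proof.* Let $t=\sup_k\mu_k$ and $L=\limsup_k v(y^k)$. By (2), $t\le1$ and $0<L<\infty$. Suppose $t<1$. Choose $s$ with

$$tL<s<L,$$

and let $N_k$ be the number of vertices $y\in V_k$ with $v(y)>s$. For all large $k$, the successors of $y^k$ have volume $\mu_kv(y^k)\le t\,v(y^k)<s$. From then on $N_k$ never increases, and it decreases whenever $v(y^k)>s$, because $y^k$ is deleted. Since $s<L$, this happens infinitely often, which is impossible for a nonnegative integer. Hence $t=1$.

Now take $x^k\in D$ with $g(x^k)\le y^k$ and $\langle c,x^k\rangle=\theta(y^k)$. As each $\mu_k<1$ while $\sup_k\mu_k=1$, compactness gives a subsequence along which $\mu_k\to1$, $y^k\to y^*$ and $x^k\to x^*\in D$. Along it $z^k=\mu_ky^k\to y^*$, so $y^*\in G$. Also $g(x^*)\le y^*$, so $y^*\in C$. By Proposition 2,

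$$\theta(y^*)\ge\langle c,x^*\rangle\ge\langle c,x\rangle\qquad\text{for every $x$ feasible for (Q)}.$$

In view of (1), $y^*$ solves (MQ). Moreover, $x^*$ is feasible and so solves (Q). □

## 5. Discussion

(1) Restricting the count to part of the vertices gives more than is stated in [7]. For the algorithm that splits all vertices above $z^k$, the corresponding conclusion is in [3, Theorem 1].

**PROPOSITION 3.** *Under the assumptions of Theorem 1, $\mu_k\to1$, and every accumulation point of $\{y^k\}$ or $\{z^k\}$ solves* (MQ).

*Proof.* Fix $t\in(0,1)$ and put $S=\{y\in R^m_+\mid ty\notin G\}$. By normality, $y^k\in S$ exactly when $\mu_k<t$. Suppose this occurs for an infinite set $K$ of indices. Put $L=\limsup_{k\in K}v(y^k)$, choose $s\in(tL,L)$, and count the vertices of $V_k\cap S$ with volume greater than $s$.

For $k\notin K$, the successors of $y^k$ lie outside $S$, by normality. For large $k\in K$, they have volume less than $s$. So the count is eventually nonincreasing, yet it decreases infinitely often, a contradiction. Since $t$ was arbitrary, $\mu_k\to1$. Thus $y^k-z^k\to0$, and the second paragraph of the proof of Theorem 1 applies to any accumulation point. □

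(2) The convexity of $D$ and $g$ was not used. Its role is to make the evaluation of $\theta$ a convex program. Feasibility of (Q) was not assumed either: it follows from the run being infinite.

(3) Like Theorem 1 of [7], our results concern the Algorithm without the optional restarts of [7, Section 5].

## 6. Illustrative Example

The packing argument relies on the property that no later iterate enters the box $(z^k,y^k]=\{y\mid z^k<y\le y^k\}$. The Algorithm does not have this property.

**EXAMPLE 1.** Write $[p,q,r]$ for the point $(2^p,2^q,2^r)$. Let $a=[-1,0,1]$, $b=[9,9,9]$ and

$$D=\{x\mid a\le x\le b\},\quad g(x)=x,\quad \varphi(y)=y_1y_2y_3,\quad c=0,\quad M=1,\quad\varepsilon=0.$$

Then $\theta=0$ on $C=\{y\mid y\ge a\}$, so any vertex of $V_k$ may be selected. The point $z^k$ is found by subtracting from the exponents of $y^k$ their mean. Table 1 shows the beginning of a run. None of the listed $z^k$ is in $C$, so $\gamma_k=-1$ for $k\le5$.

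*Table 1*

| $k$ | $y^k$ | $z^k$ | Successors kept in Step 3 |
|---|---|---|---|
| 1 | $[9,9,9]$ | $[0,0,0]$ | $[0,9,9]$, $[9,0,9]$ |
| 2 | $[0,9,9]$ | $[-6,3,3]$ | $[0,3,9]$, $[0,9,3]$ |
| 3 | $[0,3,9]$ | $[-4,-1,5]$ | $[0,3,5]$ |
| 4 | $[9,0,9]$ | $[3,-6,3]$ | $[3,0,9]$, $[9,0,3]$ |
| 5 | $[3,0,9]$ | $[-1,-4,5]$ | $[-1,0,9]$, $[3,0,5]$ |

The choice $y^6=[-1,0,9]$ now gives $z^3<y^6\le y^3$.

## 7. Conclusion

The convergence of the Tuy–Luc algorithm follows from the validity of its bounds and a count of the boxes of large volume. The count uses only that the list of vertices is finite, that the selected vertex leaves it, and that branching multiplies volume by $\mu_k$. It is therefore unaffected by overlaps between the boxes.
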